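# Oblivious Transfer over Multiple-Access Channels: One Feedback Message Can Give an Unbounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider oblivious transfer (OT) from several senders to one receiver over a discrete memoryless multiple-access channel, with a free public channel and honest-but-curious, non-colluding parties. Aghaee, Akhbari and Deppe give protocols whose channel inputs are fixed in advance. They also state a two-sender converse by which the OT sum rate never exceeds $I^*$, the largest mutual information attainable with independent inputs. We study what is gained when the inputs may depend on a public message from the receiver, as their model permits.

First, the gain is unbounded as the alphabets grow. For every $m\ge10$ there is a two-sender channel on which one such message gives sum rate $(m-\log m)/4$, while every protocol without feedback to the inputs has sum rate at most $6\log m+4$. Second, the stated converse is false. With $K$ senders, the supremum over channels of the ratio of the OT sum capacity to $I^*$ is exactly $K$. Third, the converse already fails, by a small margin, for explicit binary-input channels arbitrarily close to an erased adder channel.

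**Index Terms.** Oblivious transfer, multiple-access channel, public feedback, source emulation, bounds on OT capacity.

## I. Introduction

In oblivious transfer, a sender holds two strings and a receiver obtains the one he chooses. The sender must not learn the choice, and the receiver must not learn the other string. OT suffices for general secure computation [2], and a noisy channel can provide it without computational assumptions [3].

The OT capacity measures how many string bits one channel use is worth. It was introduced by Nascimento and Winter [4]. For a point-to-point channel, Ahlswede and Csiszár [5] bounded it by $\max_{P_X}\min\{I(X;Y),H(X|Y)\}$. They showed that this bound is tight when the output is erased with probability at least $1/2$.

Aghaee, Akhbari and Deppe [1] consider two senders who share a multiple-access channel (MAC), with the receiver choosing one string from each. Their outer bound [1, Thm. 15] asserts that every discrete memoryless MAC satisfies

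$$R_1+R_2\le\max_{P_{X_1}P_{X_2}}\min\{I(X_1,X_2;Y),\,H(X_1,X_2|Y)\}.\tag{1}$$

Their protocols send independent random symbols and then process the resulting correlation in public. Their model [1, Def. 12] allows more: the parties may talk between channel uses, and later inputs may depend on what was said. We call this *feedback*, and we call protocols without it *source emulation*.

Let $I^*$ be the maximum of $I(X_1,\dots,X_K;Y)$ over independent inputs. For honest-but-curious, non-colluding parties we prove the following.

1. **Source emulation can lose an unbounded factor, even with two senders** (Theorem 7). On a family of channels with $O(m)$-bit inputs, all such protocols have sum rate $O(\log m)$, and one feedback message gives $\Omega(m)$. In ordinary communication, feedback can at most double the sum capacity of a two-sender MAC.
2. **Bound (1) can be exceeded by a factor approaching two** (Theorem 8). With $K$ senders the OT sum capacity is at most $KI^*$ (Theorem 5). The constant $K$ is optimal, even among channels with a prescribed erasure probability in $[1/2,1)$.
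3. **Bound (1) fails for binary inputs** (Proposition 9).

The first two results use a channel with a *lock*. The lock opens when one sender supplies a short tag that depends on the packets of all senders. Independent senders rarely open it unless all but one of them send nearly predictable packets. The channel can also tell the receiver the tag of future packets while revealing nothing else about them. Once he announces the tag, the senders can open the lock with packets that are still almost entirely secret.

Section II collects standard tools and Section III discusses earlier work. Section IV defines the model and the channels. Section V gives the main results, Section VI the binary example, and Section VII concludes.

## II. Preliminaries

All random variables take finitely many values, and logarithms are binary. We write $h$ for the binary entropy, $[m]=\{1,\dots,m\}$ and $\bar z=1-z$. For a tuple $X=(X_1,\dots,X_K)$, the tuple $X_{-i}$ omits the $i$-th entry, and $X_{<i}=(X_1,\dots,X_{i-1})$. Closeness of distributions refers to total variation distance.

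By the chain rule, if $F$ is a function of $(A,C)$ or of $(B,C)$, then

$$I(A;B|C,F)\le I(A;B|C).\tag{2}$$

**Lemma 1** ([17]). If two distributions of $(A,B)$ are $\epsilon$-close and $A$ has alphabet $\mathcal A$, their values of $H(A|B)$ differ by at most $2\epsilon\log|\mathcal A|+(1+\epsilon)h\big(\tfrac{\epsilon}{1+\epsilon}\big)$.

**Lemma 2** (Random binning [18], [19]). Let $(T^N,G^N,E^N)$ be $N$ independent copies of $(T,G,E)$, and let $0<\delta<r=H(T|E)-H(T|G)$. There are maps $\varphi,\kappa$ from sequences to bit strings, with $\kappa$ of length $\lfloor N(r-\delta)\rfloor$, such that:

- $T^N$ can be recovered from $(\varphi(T^N),G^N)$ with error probability $2^{-\Omega(N)}$;
- $(\varphi(T^N),\kappa(T^N))$ is $2^{-\Omega(N)}$-close to being uniform and independent of $E^N$.

*Proof.* Choose both maps uniformly at random, with $\varphi$ of length $\lceil N(H(T|G)+\delta/2)\rceil$. On average, the first property is the Slepian–Wolf theorem. The total length is at most $N(H(T|E)-\delta/2)+1$. Moreover, $-\log P(T^N|E^N)\ge N(H(T|E)-\delta/4)$ except with exponentially small probability. The leftover hash lemma therefore gives the second property on average. Fix maps for which the sum of the two errors is at most its mean. ∎

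## III. Related Works and Known Results

### A. OT capacity

The standard erasure protocol [5] has the receiver name two lists of positions, one received and one erased, without saying which is which. Our protocols end in the same way. Rao and Prabhakaran [6] strengthened the point-to-point converse by means of an auxiliary variable. Lemma 4 below is a several-sender form of the arguments in [5] and [6]. Suda, Watanabe and Yamaguchi [7] improved point-to-point rates through additional rounds of discussion.

For multiple access, Chou [8] studied the noiseless adder channel, [1] treats noisy channels, and [9] adds non-signaling correlations. To our knowledge, no earlier work shows that feedback to the inputs increases the OT capacity of a MAC.

### B. Feedback and cooperation on a MAC

Gaarder and Wolf [10] showed that feedback can enlarge the capacity region of a MAC. Csiszár and Narayan [11] asked whether interaction can beat source emulation for a secret key shared by all terminals of a MAC. Tyagi and Watanabe [12] showed that it can. This is the closest precedent for our question, and the total-correlation argument in Appendix C comes from that line of work.

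Channels that deliver their inputs only when a joint condition holds are also known. Noorzad, Effros, Langberg and Ho [13] used a random condition to obtain large gains from an outside helper who sees both messages. Yao and Jafar [15] used an algebraic lock to show that non-signaling assistance can multiply the sum capacity by a factor approaching $K$. We borrow the lock from these works. Lemma 3 is the usual probabilistic construction of a two-source extractor [16]. Section VI uses the observation of [14] that weak input dependence has a second-order cost and a first-order benefit.

In our setting the receiver must open the lock using only the MAC and public messages, while keeping the secrecy that OT requires. For the unbounded gain, we use a lock whose opening *hides* information from him.

## IV. System Model

We use the model of [1, Def. 12], written for $K\ge2$ senders and arbitrary finite input alphabets. The channel $W(y|x_1,\dots,x_K)$ is memoryless.

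Alice-$i$ has uniform strings $M_{i0},M_{i1}\in\{0,1\}^{k_i}$ and private coins. We denote all of these together by $A_i$. Bob has uniform bits $Z_1,\dots,Z_K$ and private coins, together denoted by $B_0$. All strings, choices and coins are independent. After $t$ channel uses, Bob's private data are $B_t=(B_0,Y^t)$.

**Definition 1.** A protocol uses the channel $n$ times. Before each use and after the last, the parties exchange finitely many public messages. Each message or channel input is a function of its author's private data and the earlier messages. Let $\mathbf F_t$ be the transcript before use $t$, and let $\mathbf F=\mathbf F_{n+1}$ be the whole transcript. The final views are $U_i=(A_i,\mathbf F)$ and $V=(B_n,\mathbf F)$. Bob computes his estimates $\hat M_i$ from $V$.

Rates $(R_1,\dots,R_K)$ are achievable if some sequence of protocols has $k_i/n\to R_i$ and

$$\Pr[\hat M_i\ne M_{iZ_i}\text{ for some }i]\to0,\tag{3}$$

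$$I(M_{1\bar Z_1},\dots,M_{K\bar Z_K};V)\to0,\tag{4}$$

$$I(Z_i;U_i)\to0\quad\text{for each }i.\tag{5}$$

The OT sum capacity $C_{\rm OT}$ is the supremum of the achievable values of $\sum_iR_i$.

**Definition 2.** A protocol is a *source-emulation* protocol if each input sequence $X_i^n$ is a function of $(A_i,\mathbf F_1)$. The sum capacity of such protocols is $C_{\rm SE}$.

This class contains the protocols of [1]. It allows inputs with memory, public coordination in advance, and any number of discussion rounds. Messages sent between channel uses can be postponed without changing any view, so for this class we assume $\mathbf F_1=\dots=\mathbf F_n$.

With $X=(X_1,\dots,X_K)$, define

$$I^*=\max_{P_{X_1}\cdots P_{X_K}}I(X;Y),\qquad H^*=\max_{P_{X_1}\cdots P_{X_K}}H(X|Y),\qquad I^{\rm co}=\max_{P_X}I(X;Y).$$

**Definition 3.** A *$p$-erasure MAC* outputs a special symbol $e$ with probability $1-p$, whatever the inputs are.

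If $p\le1/2$, then $I(X;Y)\le pH(X)\le(1-p)H(X)\le H(X|Y)$. For these channels the right side of (1) is therefore $I^*$.

**Definition 4.** A *packet* is an element of $\{0,1\}^m$, and a *lock* is a function $f:(\{0,1\}^m)^K\to[m]$. Alice-1's *data field* $D_1=(\Pi_1,S)$ consists of a packet and a tag $S\in[m]$. For $i\ge2$, the data field $D_i=\Pi_i$ is a packet. The lock is *open* if $S=f(\Pi_1,\dots,\Pi_K)$.

Given a distribution of $D_i$, call a value *light* if its probability is at most $m^{-3}$, and *heavy* otherwise. There are fewer than $m^3$ heavy values.

**Lemma 3.** For $m\ge\max\{K,10\}$ there is a lock $f$ such that, for all independent $D_1,\dots,D_K$ and all $i<j$,

$$\Pr[\text{the lock is open, and }D_i,D_j\text{ are both light}]\le 2/m.$$

*Proof.* In Appendix A.

**Definition 5.** Fix a lock as in Lemma 3. Each sender's input consists of her data field and $\ell$ further packets $\Pi'_{i,1},\dots,\Pi'_{i,\ell}$, called *probes*. The probe result is

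$$Y''=\big(f(\Pi'_{1,l},\dots,\Pi'_{K,l})\big)_{l\in[\ell]}\in[m]^\ell.$$

- The **masking channel** has $K=2$, $\ell=1$ and output $(Y',Y'')$. If the lock is open, then with probability $1/2$ we have $Y'=\Pi_1\oplus\Pi_2$. In all other cases $Y'=(\Pi_1,\Pi_2)$.
- The **delivering channel** has $\ell=\lceil\sqrt m\rceil$ and a parameter $p\in(0,1/2]$. It outputs $e$ with probability $1-p$, and $(Y',Y'')$ otherwise. Here $Y'=(\Pi_1,\dots,\Pi_K)$ if the lock is open, and $Y'$ is a fixed symbol $\perp$ if it is not.

## V. Main Results and Proofs

### A. Upper bounds

**Lemma 4.** Consider protocols with $k_i=O(n)$ that satisfy (3)–(5). For each $i$, let $Q_i$ be any function of $U_i$. Then

$$\sum_ik_i\le H(Q_1,\dots,Q_K|V)+\sum_iI(A_i;B_n|Q_i,\mathbf F)+o(n).\tag{6}$$

*Proof.* In Appendix B.

**Theorem 5.** Every $K$-sender discrete memoryless MAC satisfies

$$C_{\rm SE}\le I^*,\qquad C_{\rm OT}\le\min\{KI^*,\ I^{\rm co},\ H^*\}.$$

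*Proof.* In Appendix C.

Thus independent inputs suffice in the entropy bound, even with feedback. They also suffice in the mutual-information bound if there is no feedback, or if $I^{\rm co}=I^*$, as for fully symmetric channels.

The proof of (1) in [1] appeals to a key-agreement bound [1, Cor. 14]. That bound is derived for protocols in which all channel uses precede the discussion. This is the step that does not cover feedback.

### B. A protocol with one feedback message

The next lemma is the closing stage of the erasure protocol, stated for senders whose symbols may be dependent.

**Lemma 6.** Let $T=(T_1,\dots,T_K)$, $G$ and $E$ be random variables with

$$r_i=H(T_i|T_{<i},E)-H(T_i|T_{<i},G)>0\quad\text{for all }i.$$

Suppose that, for each $N$, a preliminary protocol that ignores the strings and choices aborts publicly with probability $o(1)$. Suppose that, conditioned on not aborting, it produces a bit $\Theta$ and two lists $\mathbf T^{(0)},\mathbf T^{(1)}$ of $N$ tuples with the following properties.

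- **(a)** Alice-$i$ knows the $i$-th coordinates $\mathbf T_i^{(0)},\mathbf T_i^{(1)}$ of both lists. Bob knows $\Theta$, which is uniform and independent of the pooled views of the senders.
- **(b)** Bob knows a sequence $G^N$ such that $(\mathbf T^{(\Theta)},G^N)$ consists of $N$ independent copies of $(T,G)$.
- **(c)** There is a sequence $E^N$ such that $(\mathbf T^{(\bar\Theta)},E^N)$ consists of $N$ independent copies of $(T,E)$. Given $E^N$, the list $\mathbf T^{(\bar\Theta)}$ is independent of the pair formed by Bob's view and $\mathbf T^{(\Theta)}$.

Then, for $0<\delta<\min_ir_i$, public discussion alone completes it to protocols satisfying (3)–(5) with $k_i=\lfloor N(r_i-\delta)\rfloor$.

*Proof.* In Appendix D.

For the channels of Definition 5, call a use with an open lock *clear* if Bob receives all the packets, and *obscured* otherwise. Let $\rho$ be the probability that such a use is clear, and let $q$ be the probability that $Y''$ arrives. Then $(q,\rho)=(1,\tfrac12)$ for the masking channel and $(q,\rho)=(p,p)$ for the delivering channel.

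---

**Protocol 1.** OT over a channel with a lock

*Parameters:* an integer $n_2$, a small $\eta>0$, $n_1=\lceil(1+\eta)n_2/(q\ell)\rceil$ and $N_0=\lfloor(\rho-\eta)n_2\rfloor$.

1. For $n_1$ uses, the senders transmit fresh uniform probes and constant data fields.
2. Bob announces the positions and values of the first $n_2$ evaluations of $f$ that he received. If he received fewer, he aborts. This is the only feedback message.
3. For $n_2$ uses, the senders transmit the corresponding packet tuples in their data fields, with constant probes. Alice-1 attaches the announced values as tags, so the lock is always open.
4. From Step 3, Bob selects $N_0$ clear uses and $N_0$ obscured uses uniformly at random. He aborts if there are too few. He draws a uniform bit $\Theta$, names the two sets $\mathcal L_\Theta$ and $\mathcal L_{\bar\Theta}$ respectively, and announces $(\mathcal L_0,\mathcal L_1)$.
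5. The parties apply Lemma 6 to the packets sent in these two sets, as specified in Appendices E and F.

---

By the law of large numbers and $\rho\le1/2$, the abort probability tends to zero. Two further facts will be used.

- **(P1)** The pattern of clear uses in Step 3 is i.i.d. and independent of everything the senders have seen. Conditioned on not aborting, the selected clear and obscured sets therefore form a uniform ordered pair of disjoint $N_0$-sets, independent of the senders' earlier views. Exchanging the sets preserves this distribution, so $\Theta$ is independent of the senders' pooled views.
- **(P2)** Given the channel's random states and Bob's coins, the packet tuples of Step 3 are i.i.d. uniform. Bob's view depends on each tuple only through its tag and its output in Step 3.

### C. The gain from feedback

**Theorem 7** (Unbounded gain). For every $m\ge10$, the two-sender masking channel satisfies

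$$C_{\rm SE}\le6\log m+4,\qquad C_{\rm OT}\ge\frac{m-\log m}{4}.$$

Its input alphabets have size at most $m4^m$, and the lower bound needs only one feedback message.

*Proof.* In Appendix E.

For $m=2^{16}$, the two bounds are $100$ and $16380$ bits per channel use.

**Theorem 8** (Sharp factor). Fix $K\ge2$ and $p\in(0,1/2]$. Over all $K$-sender $p$-erasure MACs with $I^*>0$,

$$\sup\frac{C_{\rm OT}}{I^*}=K.$$

The delivering channels approach the supremum as $m\to\infty$, with one feedback message. In particular, (1) becomes valid for two-sender $p$-erasure MACs when its right side is doubled, and no smaller multiplier suffices.

*Proof.* In Appendix F.

**Remark 1.** Lemma 6 hides each $Z_i$ but reveals $Z_i\oplus Z_j$, which (5) permits. For $p\le2^{-K}$, Theorem 8 holds even if the whole choice vector $Z$ must be hidden from all senders together. Bob announces $2^K$ sets indexed by $z\in\{0,1\}^K$. The set with $z=Z$ is clear and all the others are erased. For every $z$, Alice-$i$ encrypts $M_{iz_i}$ with her key from set $z$. The symmetry in (P1) now hides $Z$. The erased sets give independent keys, so the secrecy argument of Appendix D applies to each of them, at the same rates.

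## VI. Example: Binary Inputs

For $0\le\varepsilon<1$, let $W_\varepsilon$ have inputs $X_1,X_2\in\{0,1\}$ and output

$$Y=\begin{cases}X_1+X_2&\text{with probability }1/4,\\ e_b,\ \text{where }b=X_1\oplus X_2\oplus\nu,&\text{with probability }1/4,\\ e&\text{with probability }1/2.\end{cases}$$

The sum in the first line is over the integers. The symbols $e_0,e_1$ are new, and $\nu$ is an independent Bernoulli variable with parameter $\alpha=(1-\varepsilon)/2$. We call $b$ a *hint*.

At $\varepsilon=0$ the hints are pure noise. The channel is then equivalent to the noisy adder of [1, Sec. VI-C] with $p=1/4$.

**Proposition 9.** For $0<\varepsilon<1/12$, the channel $W_\varepsilon$ violates (1):

$$C_{\rm OT}\ge I^*+\frac{\varepsilon(1-12\varepsilon)}{40}.$$

*Proof.* Put $d=1-h(\alpha)$. The inequality $h(\alpha)\ge4\alpha(1-\alpha)$ gives $d\le\varepsilon^2$. The entropy of a sum of two independent bits is at most $3/2$, the sum capacity of the adder channel without feedback [10]. Uniform inputs attain this value and also maximize the information in a hint. Hence

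$$I^*=\frac38+\frac d4.\tag{7}$$

Fix a small $\eta>0$. In the first phase, the senders transmit $4n$ independent uniform pairs. Bob announces all positions at which he received a hint, together with the hints. In the second phase, for the first $\lfloor(1-\eta)n\rfloor$ of these positions, the senders transmit $(X_1,X_2\oplus b)$.

This pair equals $(X_1,X_1\oplus\nu)$. It is independent of $b$, because $X_2$ is uniform and independent of $(X_1,\nu)$. Its integer sum has entropy

$$h(\alpha)+1-\alpha=\frac32+\frac\varepsilon2-d.$$

Let $N=\lfloor(\tfrac14-\eta)n\rfloor$. Bob selects at random $4N$ first-phase uses and $N$ second-phase uses at which he received a sum. He also selects at random the same numbers of uses with output $e$. He announces the two selections in an order determined by a uniform bit $\Theta$. He aborts if any required supply of positions is too small, which has vanishing probability.

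Given the announced hint positions, the remaining channel states are exchangeable within each phase and independent of the inputs and hint values. As in (P1), $\Theta$ is independent of the senders' pooled views.

Group each selection into $N$ samples, each with four first-phase uses and one second-phase use. Let $T_i$ be Alice-$i$'s five bits, let $G$ be the five sums, and let $E$ be constant. Given the channel states and Bob's coins, the samples are i.i.d. The erased samples are independent of Bob's view and of the received samples, because each second-phase pair is independent of its hint. Thus Lemma 6 applies, with $r_1=I(T_1;G)>0$, $r_2=I(T_2;G|T_1)>0$ and

$$r_1+r_2=H(G)=\frac{15}2+\frac\varepsilon2-d.$$

At most $5n$ channel uses were made. Letting $\eta,\delta\to0$ gives

$$C_{\rm OT}\ge\frac38+\frac\varepsilon{40}-\frac d{20}.$$

By (7), this exceeds $I^*$ by $(\varepsilon-12d)/40\ge\varepsilon(1-12\varepsilon)/40$. ∎

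**Remark 2.** The counterexamples to (1) can be made nonredundant in the sense of [1, Def. 4]. With a small probability $\xi$, independent of the inputs, replace an unerased output by a marked copy of the whole input tuple. Each input tuple then has an output that no other can produce. Bob leaves these uses out of all his selections. The achieved rates and $I^*$ tend to their former values as $\xi\to0$.

## VII. Conclusion

For honest-but-curious, non-colluding parties, replacing a MAC by a correlation generated without feedback can lose an unbounded factor in OT rate. The quantity $I^*$ bounds the sum rate of source emulation. With feedback and $K$ senders, the best universal multiple of $I^*$ is $KI^*$.

Two questions remain open. The alphabets in Theorem 7 grow, and we do not know whether the gain is bounded for fixed input alphabets. For the unperturbed noisy adder with $p\le1/2$, Theorem 5 gives the bounds $3p/2$ without feedback and $p\log3$ with it. We do not know whether the sum capacity $3p/2$ stated in [1] remains correct with feedback.

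## Appendix A: Proof of Lemma 3

Put $\lambda=m^3$, so that $\lambda\le2^m$. Choose the values of $f$ independently and uniformly. Fix $i<j$, the values of the other data fields, and sets $\mathcal D_i,\mathcal D_j$ of $\lambda$ values each.

Group the $\lambda^2$ pairs in $\mathcal D_i\times\mathcal D_j$ by their packets. Within a group of size $g$ the tags are distinct, and $g=1$ unless $i=1$. Hence at most one member of the group opens the lock, and one does so with probability $g/m$. Different groups involve different arguments of $f$.

The number of opening pairs is therefore a sum of independent Bernoulli variables with total mean $\lambda^2/m$. By the Chernoff bound, it exceeds $2\lambda^2/m$ with probability at most $\exp(-m^5/3)$.

Each data alphabet has size at most $m2^m\le\exp(m)$. So the number of choices made above is at most

$$K^2\exp\big(m(K+2\lambda)\big)\le\exp(3m^4).$$

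Since $m^5/3>3m^4$ for $m\ge10$, some $f$ has at most $2\lambda^2/m$ opening pairs for every choice. Fix this $f$.

Now let the data fields be independent, and condition on all of them except $D_i$ and $D_j$. The probability in the lemma is bilinear in the restrictions of their two distributions to light values. Each restriction lies in the polytope

$$\Big\{\mu:\ 0\le\mu(x)\le1/\lambda\text{ for all }x,\ \ \sum_x\mu(x)\le1\Big\}.$$

Its vertices are $1/\lambda$ times the indicators of sets of size at most $\lambda$. A bilinear function is maximized at a pair of vertices, and enlarging the two sets to size $\lambda$ cannot decrease this one. The probability is thus at most $\lambda^{-2}\cdot2\lambda^2/m=2/m$. ∎

## Appendix B: Proof of Lemma 4

The tuple of unselected strings is uniform. By (4),

$$\begin{aligned}\sum_ik_i-o(1)&\le H(M_{1\bar Z_1},\dots,M_{K\bar Z_K}|V)\\&\le H(Q_1,\dots,Q_K|V)+\sum_iH(M_{i\bar Z_i}|Q_i,\mathbf F,Z_i).\end{aligned}\tag{8}$$

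By (5) and Pinsker's inequality, the distribution of $(Z_i,U_i)$ is $o(1)$-close to the product of its marginals. Since $Z_i$ is uniform, it is also $o(1)$-close to the distribution of $(\bar Z_i,U_i)$. Both strings, $Q_i$ and $\mathbf F$ are functions of $U_i$. Hence $(M_{iZ_i},Q_i,\mathbf F,Z_i)$ and $(M_{i\bar Z_i},Q_i,\mathbf F,\bar Z_i)$ have $o(1)$-close distributions, and

$$\begin{aligned}H(M_{i\bar Z_i}|Q_i,\mathbf F,Z_i)&\overset{(a)}\le H(M_{iZ_i}|Q_i,\mathbf F,Z_i)+o(n)\\&\overset{(b)}\le I(M_{iZ_i};B_n|Q_i,\mathbf F,Z_i)+o(n)\\&\overset{(c)}\le I(A_i;B_n|Q_i,\mathbf F,Z_i)+o(n)\\&\overset{(d)}\le I(A_i;B_n|Q_i,\mathbf F)+o(n).\end{aligned}$$

Here (a) is Lemma 1, and (b) is Fano's inequality with (3). Step (c) holds because $M_{iZ_i}$ is a function of $(A_i,Z_i)$. Step (d) holds because $Z_i$ is part of $B_n$. Substituting in (8) proves (6). ∎

## Appendix C: Proof of Theorem 5

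Write $A=(A_1,\dots,A_K)$ and $\mathbf X_t=(X_{1,t},\dots,X_{K,t})$. With constant $Q_i$, Lemma 4 gives

$$\sum_ik_i\le\sum_iI(A_i;B_n|\mathbf F)+o(n).\tag{9}$$

At any stage of the protocol, let $B$ and $F$ denote Bob's current private data and the current transcript.

### 1. The bound $KI^*$

The quantity $I(A_i;A_{-i},B|F)$ starts at zero. By (2), public messages do not increase it. Channel use $t$ increases it by

$$\begin{aligned}I(A_i;Y_t|A_{-i},B_{t-1},\mathbf F_t)&\le H(Y_t|X_{-i,t})-H(Y_t|\mathbf X_t)\\&=I(X_{i,t};Y_t|X_{-i,t})\le I^*.\end{aligned}$$

The last step holds because fixing all inputs but one gives a product distribution. Each term of the sum on the right of (9) is therefore at most $nI^*$.

### 2. The bounds $I^{\rm co}$ and $I^*$

Consider the conditional total correlation

$$\Psi=\sum_iH(A_i|F)+H(B|F)-H(A,B|F).$$

It is nonnegative and starts at zero. A public message lowers its author's entropy term and the joint entropy term by the same amount. It cannot raise the other terms, so it does not increase $\Psi$.

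Channel use $t$ increases $\Psi$ by

$$H(Y_t|B_{t-1},\mathbf F_t)-H(Y_t|\mathbf X_t)\le I(\mathbf X_t;Y_t|\mathbf F_t).$$

At the end of the protocol,

$$\Psi=\sum_iH(A_i|\mathbf F)-H(A|B_n,\mathbf F)\ge\sum_iI(A_i;B_n|\mathbf F).$$

Together with (9), this gives

$$\sum_ik_i\le\sum_tI(\mathbf X_t;Y_t|\mathbf F_t)+o(n).$$

Each summand on the right is at most $I^{\rm co}$.

Before the first channel use, $\Psi$ is still zero. Thus

$$A_1,\dots,A_K,B_0\ \text{ are independent given }\mathbf F_1.\tag{10}$$

In source emulation $\mathbf F_t=\mathbf F_1$, so the inputs are independent given $\mathbf F_t$. Each summand is then at most $I^*$.

### 3. The bound $H^*$

For $0\le t\le n$, the joint probability of $(A,B_t,\mathbf X^t,\mathbf F_{t+1})$ has the form

$$\beta(b_t,\mathbf x^t,\mathbf f)\prod_i\alpha_i(a_i,x_i^t,\mathbf f).$$

The factor $\alpha_i$ contains Alice-$i$'s prior and the indicators that her inputs and messages follow the protocol. The factor $\beta$ contains the corresponding terms for Bob and the channel probabilities.

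At $t=n$, this factorization gives $I(A_i;B_n|X_i^n,\mathbf F)=0$. At $t-1$, it shows that the inputs at use $t$ are independent given $(\mathbf X^{t-1},\mathbf F_t)$. Lemma 4 with $Q_i=X_i^n$ now yields

$$\sum_ik_i\le\sum_tH(\mathbf X_t|Y_t,\mathbf X^{t-1},\mathbf F_t)+o(n)\le nH^*+o(n).\qquad∎$$

## Appendix D: Proof of Lemma 6

An abort reveals nothing about the strings or choices, so we condition on not aborting. For each $i$, apply Lemma 2 to $T_i$, with $(T_{<i},G)$ and $(T_{<i},E)$ in place of $G$ and $E$. This gives maps $\varphi_i,\kappa_i$.

Bob announces $\Delta_i=Z_i\oplus\Theta$ for every $i$. Alice-$i$ then publishes

$$\varphi_i\big(\mathbf T_i^{(z)}\big)\quad\text{and}\quad M_{iz}\oplus\kappa_i\big(\mathbf T_i^{(z\oplus\Delta_i)}\big),\qquad z=0,1.$$

*Correctness.* By (b), Bob decodes $\mathbf T_1^{(\Theta)},\dots,\mathbf T_K^{(\Theta)}$ in turn, with exponentially small error probability. Since $Z_i\oplus\Delta_i=\Theta$, he obtains every $M_{iZ_i}$.

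*Bob's privacy.* The senders' pooled final view is a function of their preliminary views, their strings and $\Delta=(\Delta_1,\dots,\Delta_K)$. By (a), the preliminary views and strings are independent of $(Z_1,\dots,Z_K,\Theta)$. Given either value of $Z_i$, the vector $\Delta$ is uniform. Hence $I(Z_i;U_1,\dots,U_K)=0$.

*The senders' privacy.* Let $O_i=(\varphi_i,\kappa_i)\big(\mathbf T_i^{(\bar\Theta)}\big)$. The tuple $O_{<i}$ is a function of $\mathbf T_{<i}^{(\bar\Theta)}$. By Lemma 2, $O_i$ is therefore exponentially close to being uniform and independent of $(O_{<i},E^N)$. By the triangle inequality, $O=(O_1,\dots,O_K)$ is exponentially close to being uniform and independent of $E^N$.

By (c), the same holds when $E^N$ is joined by Bob's preliminary view, the list $\mathbf T^{(\Theta)}$, and all strings and choices. If $O$ were exactly uniform and independent of these, each unselected string would enter Bob's view only under an independent one-time pad. His view would then be independent of the unselected strings.

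The actual distribution is $2^{-\Omega(N)}$-close to this ideal one, and the strings have $O(N)$ bits. Lemma 1 gives (4). ∎

## Appendix E: Proof of Theorem 7

### 1. Upper bound for source emulation

We first show that independent data fields satisfy

$$H(\Pi_1,\Pi_2|Y')\le3\log m+4.\tag{11}$$

The output $Y'$ always determines $\Pi_1\oplus\Pi_2$, so together with either packet it determines both. Let $J$ record which of the following four cases occurs.

1. The lock is closed. Then $Y'$ reveals both packets.
2. The lock is open and $D_1$ is heavy. Then at most $m^3$ packet pairs are consistent with $Y'$.
3. The lock is open, $D_1$ is light and $D_2$ is heavy. Again at most $m^3$ pairs are consistent with $Y'$.
4. The lock is open and both fields are light. At most $2^m$ pairs are consistent with $Y'$, and this case has probability at most $2/m$ by Lemma 3.

Hence

$$H(\Pi_1,\Pi_2|Y')\le H(J)+H(\Pi_1,\Pi_2|Y',J)\le2+3\log m+\frac2m\cdot m,$$

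which is (11).

Now take any source-emulation protocol, and apply Lemma 4 with $Q_i=D_i^n$, the sequence of Alice-$i$'s data fields. By (10), the two data fields at each use are independent given $\mathbf F_1$. The tag adds at most $\log m$ to (11), so

$$H(Q_1,Q_2|V)\le\sum_tH(D_{1,t},D_{2,t}|Y'_t,\mathbf F_1)\le n(4\log m+4).\tag{12}$$

Next,

$$\begin{aligned}I(A_1;B_n|Q_1,\mathbf F)&\le I(A_1;A_2,B_n|Q_1,\mathbf F)\\&\overset{(a)}\le I(A_1;A_2,B_n|Q_1,\mathbf F_1)\\&\le I\big(A_1;A_2,B_0,(Y')^n\,\big|\,Q_1,\mathbf F_1\big)+H\big((Y'')^n\big)\\&\overset{(b)}\le n\log m.\end{aligned}\tag{13}$$

Step (a) applies (2) to each message sent after the last channel use.

For (b), recall that $Q_i$ is a function of $(A_i,\mathbf F_1)$. By (10), $A_1$ is independent of $(A_2,B_0)$ given $(Q_1,\mathbf F_1)$. The sequence $(Y')^n$ is produced from $(Q_1,Q_2)$ by independent channel randomness. The mutual information term is therefore zero. Each $Y''_t$ takes at most $m$ values.

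The same bound holds for Alice-2. Substituting (12) and (13) in (6) gives $C_{\rm SE}\le6\log m+4$.

### 2. Lower bound with feedback

Run Protocol 1, and divide each announced set into $N=\lfloor N_0/2\rfloor$ pairs of uses. For one pair, let $T_1$ be Alice-1's packet in the first use, and let $T_2$ be Alice-2's packet in the second. Let $G=(T_1,T_2)$, and let $E$ consist of the packet XORs and the tags of both uses.

Facts (P1) and (P2) give conditions (a)–(c) of Lemma 6. Each packet is independent of the XOR in its use, a tag has at most $\log m$ bits of entropy, and the two uses are independent. Hence

$$r_1=H(T_1|E)\ge m-\log m,\qquad r_2=H(T_2|T_1,E)\ge m-\log m.$$

As $n_2\to\infty$ and then $\eta\to0$, we have $N/(n_1+n_2)\to1/8$. Letting $\delta\to0$ gives $C_{\rm OT}\ge(m-\log m)/4$. ∎

## Appendix F: Proof of Theorem 8

Theorem 5 shows that the ratio is at most $K$. For the other direction, consider the delivering channel with $m\ge\max\{K,10\}$.

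### 1. Upper bound on $I^*$

Take independent inputs. The pair $(Y',Y'')$ is a function of the inputs, so

$$I(X;Y)=pH(Y',Y'')\le p\big(H(Y')+\ell\log m\big).$$

Let $J$ record whether the lock is open and which data fields are light. Then $H(J)\le K+1$, and there are three kinds of values of $J$.

- The lock is closed. Then $Y'$ is constant.
- The lock is open and at most one field is light. Given $J$, the output $Y'$ then takes at most $2^mm^{3K}$ values.
- The lock is open and at least two fields are light. By Lemma 3, this has total probability at most $\binom K2\cdot\frac2m\le K^2/m$. Here $Y'$ takes at most $2^{Km}$ values.

Therefore

$$I^*\le p\big(m+(3K+\ell)\log m+K^3+K+1\big).\tag{14}$$

### 2. Lower bound on $C_{\rm OT}$

Run Protocol 1 with $N=N_0$, $T_i=\Pi_i$, $G=(\Pi_1,\dots,\Pi_K)$ and $E=f(\Pi_1,\dots,\Pi_K)$. Facts (P1) and (P2) give conditions (a)–(c) of Lemma 6. The packets are independent and uniform, so

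$$r_i=H(\Pi_i|\Pi_{<i},E)\ge m-\log m.$$

Letting $n_2\to\infty$ and then $\eta,\delta\to0$ gives

$$C_{\rm OT}\ge\frac{Kp\,(m-\log m)}{1+1/(p\ell)}.\tag{15}$$

Since $\ell=\lceil\sqrt m\rceil$, the right sides of (14) and (15) are $(1+o(1))\,pm$ and $(1-o(1))\,Kpm$ as $m\to\infty$. Their ratio tends to $K$. ∎
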